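# Distribution-Free Sample Size in Bilevel Problems with Probabilistic and Quantile Criteria: A Combinatorial Criterion and Its Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when a nearly optimal leader's strategy can be chosen from a compact set by using a sample whose size does not depend on the unknown distribution. We introduce the conflict dimension, which is defined by finite configurations of realizations. Such a sample size exists if and only if this dimension is finite at every accuracy, in two settings: for both criteria when the set of realizations is countable, and for the quantile criterion, with an arbitrarily small tolerance in the loss, when the loss is continuous in the strategy. The least sample size then equals the dimension up to logarithms, a factor $\epsilon^{-2}$ and a constant rescaling of the accuracy $\epsilon$. We also prove that no criterion based on finite subproblems exists for general normal integrands. There is a bilevel problem with smooth data and one leader's variable whose finite subproblems have the intersection patterns of subtrees of a tree. Yet for every measurable method there is a distribution under which the optimal success probability is 1 and the method attains 0 at all sample sizes.

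**Keywords:** Bilevel programming · Stochastic programming · Sample size · Probabilistic criterion · Quantile criterion · Combinatorial dimension

## 1 Introduction

In a stochastic bilevel problem, a leader commits to a strategy, random parameters are realized, and a follower responds optimally. The leader may maximize the probability of an acceptable loss or minimize a quantile of the loss. Usually only a sample of the random parameters is available.

Ivanov and Ignatov [1] give conditions under which the leader's loss is a normal integrand, and conditions under which sample approximations of these problems converge. They leave open the sufficient sample size for infinite strategy sets and for the quantile criterion. Bounds are known under additional assumptions: a finite strategy set [2, 3], Lipschitz continuity with a fixed margin [3], finite Vapnik–Chervonenkis (VC) dimension [4], or convexity [5, 6]. None of these assumptions is necessary.

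Learning theory has studied the same question. For bounded losses, the existence of a sample size is equivalent to the existence of a stable, asymptotically optimal empirical rule [7]. This is a condition on methods. For multiclass classification, a condition on the problem itself is known in terms of pseudo-cubes [8, 9]. Regression has been characterized by orientations of one-inclusion graphs [10]. The results [8–10] allow the output to lie outside the given class, whereas the leader must choose an admissible strategy.

With this requirement, there are known obstacles to a characterization [11, 12]. Probability maximization is called "estimating the maximum" in [11]. There, the existence of a possibly nonmeasurable method for the family of finite subsets of $[0,1]$ is shown to be independent of the usual axioms of set theory. No Borel method exists for that family [13]. This example relies on a lack of compactness, and under compactness assumptions transductive learnability by arbitrary rules is determined by finite subproblems [14].

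In this paper, we give a combinatorial criterion and show where such criteria stop working. The conflict dimension bounds the sample size from below for every normal integrand (Theorem 1). It gives an almost linear upper bound if the realizations form a countable set, and also, for the quantile criterion with an arbitrarily small loss tolerance, if the loss is continuous in the strategy (Theorem 3). Under the assumptions of [1] alone, two problems can have the same finite subproblems although only one admits a measurable method with a distribution-free sample size (Theorem 4 and Corollary 3).

Several ideas come from earlier work. Our configurations generalize the pseudo-cubes of [8], and Lemma 2 adapts the deletion of lines used in [9]. The truncation of a countable set appears in [11], the enumeration of subsamples follows [15], and chaining is classical [16]. The group in Sect. 5 is a free pro-2 group. Tree-like properties of cosets in related groups are studied in [17, 18], and complexes of cosets were used in learning theory in [9].

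## 2 Statement

Let $U\subset\mathbb R^r$ be a nonempty compact set of leader's strategies. The random vector $X$ takes values in a closed subset $\mathcal X$ of a Euclidean space and has an unknown distribution $\mathbf P$. As in [1], the follower's solution set and the optimistic leader's loss are

$$\mathcal Y^*(u,x):=\operatorname*{Arg\,min}_{y\in\mathbb R^s}\{c(u,x)^\top y\mid A(u,x)y\ge b(u,x),\ y\ge0\},\tag{1}$$

$$\Phi(u,x):=\inf_{y\in\mathcal Y^*(u,x)}\Psi(u,y,x),$$

where $A(u,x)$ has $k$ rows. We assume throughout that $\Phi\colon U\times\mathcal X\to\mathbb R^*:=[-\infty,+\infty]$ is a normal integrand, by which we mean that it is Borel and lower semicontinuous in $u$. Theorems 1–3 do not use the particular form (1).

Put

$$S(u,\varphi):=\{x\mid\Phi(u,x)\le\varphi\},\qquad P_\varphi(u):=\mathbf P(S(u,\varphi)),$$

$$\varphi_\alpha(u):=\min\{\varphi\in\mathbb R^*\mid P_\varphi(u)\ge\alpha\}.$$

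The problems with probabilistic and quantile criteria are

$$\alpha^*(\varphi):=\max_{u\in U}P_\varphi(u),\qquad \varphi^*(\alpha):=\min_{u\in U}\varphi_\alpha(u).$$

Both extrema are attained by semicontinuity and compactness. In particular, $\alpha^*(\varphi^*(\alpha))\ge\alpha$.

A *method* with sample size $N$ is a Borel map $\hat u=\hat u(X^1,\dots,X^N,\xi)$ with values in $U$. Here the $X^\nu$ are independent with distribution $\mathbf P$, and $\xi$ is an independent uniform random number. A method may use $\Phi$, but not $\mathbf P$. For $\epsilon\in(0,1/4)$ and $\beta\in(1/2,1)$, we define two sample sizes.

- For a fixed level $\varphi$, let $N_P(\epsilon,\beta)$ be the least $N$ for which some method satisfies
$$P_\varphi(\hat u)\ge\alpha^*(\varphi)-\epsilon\tag{2}$$
with probability at least $\beta$ under every $\mathbf P$.

- Let $N_Q(\epsilon,\beta)$ be the least $N$ such that, for all $\alpha\in(0,1]$ and $\eta>0$, some method satisfies
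$$\varphi_{\alpha-\epsilon}(\hat u)\le\varphi^*(\alpha)+\eta\tag{3}$$
with probability at least $\beta$ under every $\mathbf P$.

These numbers are $+\infty$ if no such $N$ exists. Note that $N_Q$ may not depend on the tolerance $\eta$.

The letter $K$ denotes absolute constants. We use the Chernoff, Hoeffding and Bernstein inequalities in their standard forms [16].

## 3 Conflict Dimension and Necessary Sample Size

Fix a level $\varphi$ and $\epsilon\in(0,1)$. A strategy $u$ *serves* $x$ if $\Phi(u,x)\le\varphi$. A finite set of realizations is *compatible* if one strategy serves all of them. A *block* is a nonempty finite list of realizations. A strategy *$\epsilon$-misses* a list if it fails to serve more than the fraction $\epsilon$ of its entries. An empty list is never missed.

Let $V_1,\dots,V_n$ be finite sets, each element of which carries a block. Different elements may carry equal blocks. For $W\subset V_1\times\dots\times V_n$, the *line* through $w\in W$ in direction $i$ consists of all $w'\in W$ that agree with $w$ outside coordinate $i$.

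**Definition 1.** A nonempty set $W$ is an *$\epsilon$-conflict array of order $n$* if the following conditions hold:

(C1) for every $w\in W$, the entries of the blocks $w_1,\dots,w_n$ together form a compatible set;

(C2) for every $i$ and every line in direction $i$, each strategy $\epsilon$-misses the block $w'_i$ for at least half of the points $w'$ of the line.

The *conflict dimension* $D_\varphi(\epsilon)$ is the supremum of the orders of such arrays, or $0$ if there are none. We put $D(\epsilon):=\sup_{\varphi\in\mathbb R^*}D_\varphi(\epsilon)$.

Both conditions depend only on which finite sets are compatible. In classification, a realization is a labeled point, and shattered sets and pseudo-cubes give conflict arrays with one-entry blocks.

**Lemma 1.** *Let $w$ be uniformly distributed on an $\epsilon$-conflict array of order $n$, and let $I\subset\{1,\dots,n\}$. Let $v$ be a random strategy that is conditionally independent of $w$ given $(w_i)_{i\in I}$. Then the number of blocks $w_i$, $i\notin I$, that $v$ $\epsilon$-misses stochastically dominates $\mathrm{Bin}(n-|I|,1/2)$.*

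*Proof.* Let $i\notin I$. Given $v$ and all $w_j$ with $j\ne i$, the point $w$ is uniform on a line. By (C2), the block $w_i$ is missed with conditional probability at least $1/2$. This remains true if we condition only on which of the preceding blocks are missed. Revealing these events one at a time proves the lemma. ∎

**Theorem 1.** *For every normal integrand,*
$$N_P(\epsilon,\beta)\ge\tfrac12D_\varphi(4\epsilon),\qquad N_Q(\epsilon,\beta)\ge\tfrac12D(4\epsilon).$$

*Proof.* Let $W$ be a $4\epsilon$-conflict array of order $n$ at level $\varphi$. For $w\in W$, define $\mathbf P_w$ by choosing an index $i$ uniformly and then an entry of $w_i$ uniformly. By (C1), $\alpha^*(\varphi)=1$ under $\mathbf P_w$.

Take a method with $N\le n/2$ and draw $w$ uniformly from $W$. Condition on the indices used to generate the sample, and let $I$ be their set. Lemma 1 applies to $\hat u$. Hence, with probability at least $1/2$, at least $(n-|I|)/2\ge n/4$ blocks are $4\epsilon$-missed. In that event $P_\varphi(\hat u)<1-\epsilon$. Therefore (2) fails with probability at least $1/2>1-\beta$ under some $\mathbf P_w$.

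For the quantile criterion, take $\alpha=1$, so that $\varphi^*(1)\le\varphi$. By compactness and lower semicontinuity, an incompatible finite set remains incompatible at level $\varphi+\eta$ for small $\eta$. Since $W$ has finitely many entries, it is a $4\epsilon$-conflict array at level $\varphi+\eta$ for some $\eta>0$. Inequality (3) implies $P_{\varphi+\eta}(\hat u)\ge1-\epsilon$, so the same argument applies. Theorem 1 is proved. ∎

The dimension can be estimated directly in the usual classes of problems. Write $C(x):=\{u\in U\mid\Phi(u,x)\le\varphi\}$.

**Theorem 2.** *For every $\epsilon\in(0,1)$, the following assertions hold.*

1. *If $U$ is finite, then $D_\varphi(\epsilon)\le\log_2|U|$.*
2. *If all $C(x)$ are convex, then $D_\varphi(\epsilon)\le r$.*
3. *Suppose that every finite set of realizations can be represented by subtrees of a finite tree, so that compatibility means having a common vertex. Then $D_\varphi(\epsilon)\le1$.*
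4. *If each $C(x)$ is a union of at most $B$ compact convex sets, then $D_\varphi(\epsilon)\le Kr\ln(2rB/\epsilon)$.*

*Proof.* Let $W$ be an $\epsilon$-conflict array of order $n$.

**1.** By Lemma 1 with $I=\emptyset$, a fixed strategy serves all entries of a uniformly chosen $w\in W$ with probability at most $2^{-n}$. By (C1), $|U|2^{-n}\ge1$.

**2.** We use the following fact [19, Lemma 8.1.2]. The lexicographic minimum of a nonempty intersection of finitely many compact convex sets in $\mathbb R^r$ is the lexicographic minimum of the intersection of at most $r$ of them.

Let $v(w)$ be the least strategy serving all entries of $w$, and choose $w$ with the greatest $v(w)$. If $n>r$, then some block $w_i$ can be omitted without changing $v(w)$. Every $w'$ on the corresponding line satisfies $v(w')\ge v(w)$, and hence $v(w')=v(w)$. Thus one strategy serves the whole line, contrary to (C2).

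**3.** Replace the strategies by the vertices of the tree. Root the tree and order its vertices by depth, breaking ties arbitrarily. The least vertex of a nonempty intersection of subtrees is the least vertex of one of them. The preceding argument now applies with $r=1$.

**4.** Number the convex pieces of each $C(x)$. For each $w$, fix a strategy given by (C1), and assign to every entry of $w$ a piece containing this strategy. Draw $w$ uniformly, and then draw $m:=\lceil8r/\epsilon\rceil$ independent uniform entries from each block. Let $v$ be the lexicographic minimum of the intersection of their pieces.

Draw one more entry from $w_i$. If $v$ does not serve it, then its removal changes the minimum of the enlarged family. At most $r$ members of that family have this property. By symmetry, as in [5], the probability of this event is at most $r/(m+1)\le\epsilon/8$. By Markov's inequality, $w_i$ is $\epsilon$-missed with probability at most $1/8$. Consequently, with probability at least $1/2$, at most $n/4$ blocks are missed.

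The point $v$ is specified by $r$ sample positions and their piece numbers. There are at most $(nmB)^r$ such specifications. Each fixed specification defines a strategy that depends on at most $r$ blocks; we use a fixed strategy if the specified intersection is empty or undefined. Suppose $n\ge4r$. By Lemma 1 and Hoeffding's inequality, this strategy misses at most $n/4$ blocks with probability at most $e^{-n/24}$. Hence
$$\tfrac12\le(nmB)^re^{-n/24},$$
which gives $n\le Kr\ln(2rB/\epsilon)$. Theorem 2 is proved. ∎

## 4 Sufficient Sample Size

If there is no conflict array of order $n$, then one of $n$ jointly compatible blocks can be almost served by a strategy computed from the others. Since blocks may be long, this weak property already yields accurate strategies. Below, $w_{-i}$ denotes the tuple $w$ without its $i$th coordinate.

**Lemma 2.** *Let $\mathcal X_0\subset\mathcal X$ be finite, let $m\ge1$, and let $n>D_\psi(\epsilon)$. Consider $n$-tuples $w$ of lists of at most $m$ elements of $\mathcal X_0$. There is a random collection of $U$-valued maps $g=(g_1,\dots,g_n)$, taking finitely many values, with the following property. For every $w$ whose entries are compatible at level $\psi$, with probability at least $1/2$,*
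$$g_i(w_{-i})\text{ does not }\epsilon\text{-miss }w_i\text{ for some }i.\tag{4}$$

*Proof.* Property (4) is automatic if some list is empty. Let $\mathcal W$ be the finite set of the remaining compatible tuples. Keep one strategy for each possible set $S(u,\psi)\cap\mathcal X_0$. Then there are finitely many deterministic collections $g$. By the minimax theorem and the density of rational vectors, it suffices to prove the following: for any nonnegative integer weights $\mu(w)$ on $\mathcal W$, some $g$ satisfies (4) on at least half of the total weight.

We claim that every nonempty $W\subset\{w\in\mathcal W\mid\mu(w)>0\}$ has a line on which some strategy misses blocks of less than half of the weight of the line. Suppose not. Take an integer $q\ge\max\mu$ and form
$$W':=\Big\{\big((w_1,z_1),\dots,(w_n,z_n)\big)\ \Big|\ w\in W,\ z\in\mathbb Z_q^n,\ \Big(\sum_iz_i\bmod q\Big)<\mu(w)\Big\},$$
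where $(w_i,z_i)$ carries the block $w_i$. Each line of $W'$ contains exactly $\mu(w)$ copies of every point $w$ of the corresponding line of $W$. Thus $W'$ is an $\epsilon$-conflict array of order $n$, a contradiction.

Start with the support of $\mu$. Choose a line, say through $w$ in direction $i$, and a strategy $u$ as in the claim. Set $g_i(w_{-i}):=u$, delete the line, and repeat until nothing remains. No value of $g_i$ is assigned twice. At each step, (4) holds for more than half of the deleted weight. The unassigned values may be chosen arbitrarily. ∎

A *candidate* is a pair $(v,\psi)\in U\times\mathbb R^*$. Its *success set* is $S(v,\psi)$.

**Lemma 3.** *Let $\mathcal X_0$ be finite, $n:=D(\epsilon)+1<\infty$, $\gamma\in[\epsilon,1]$ and $m:=\lceil4\gamma^{-1}\ln(8n)\rceil$. From $8nm$ observations one can construct at most $n2^{8nm}$ candidates with the following property. Fix any $\mathbf P$, $u$ and $\varphi$, and put $R:=S(u,\varphi)\cap\mathcal X_0$. Then, with probability at least $1/4$, some candidate satisfies*
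$$\psi\le\varphi,\qquad \mathbf P(R\setminus S(v,\psi))\le2\gamma.\tag{5}$$

*Proof.* Split the observations into eight groups, each consisting of $n$ lists of length $m$. For every set of positions whose observations all lie in $\mathcal X_0$, do the following.

1. Delete the observations at the other positions.
2. Let $\psi^\ell$ be the least level at which the remaining entries of group $\ell$ are compatible. Put $\psi:=\max_{\ell\le7}\psi^\ell$.
3. Draw $g$ from Lemma 2 for the level $\psi$. The same auxiliary random number is used for all sets of positions.
4. With $w$ the reduced eighth group, add the candidates $(v_i,\psi)$, where $v_i:=g_i(w_{-i})$, $i=1,\dots,n$.

Consider the set of positions whose observations lie in $R$. For this set, $\psi\le\varphi$, and the reduced lists are independent and identically distributed. By symmetry, $\psi^8\le\psi$ with probability at least $7/8$. Hence (4) holds with probability at least $7/16$.

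The pair $(v_i,\psi)$ is independent of the $i$th original list of the eighth group. If $v_i$ does not $\epsilon$-miss $w_i$, then at most $\gamma m$ entries of that list lie in $R\setminus S(v_i,\psi)$. If this set has probability greater than $2\gamma$, Chernoff's inequality bounds the conditional probability of so few entries by $e^{-\gamma m/4}\le1/(8n)$. Summing over $i$, we obtain (5) with probability at least $7/16-1/8>1/4$. ∎

Testing all these candidates directly would require about $\epsilon^{-3}$ observations. We reduce the exponent by connecting candidates of different accuracies.

**Lemma 4.** *Let the set of realizations be countable, $\epsilon\in(0,1/4)$, $\delta\in(0,1/2)$ and $n:=D(\epsilon)+1<\infty$. From at most*
$$Kn\ln(n+1)\,\epsilon^{-2}\ln^2(1/\epsilon)\ln(2/\delta)$$
*observations one can construct a finite set $\mathcal K$ of candidates and numbers $\hat p(v,\psi)$ with the following property. For every $\mathbf P$ and $\varphi$, with probability at least $1-\delta$:*

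(a) *$|\hat p(v,\psi)-P_\psi(v)|\le\epsilon$ for all $(v,\psi)\in\mathcal K$;*

(b) *some $(v,\psi)\in\mathcal K$ satisfies $\psi\le\varphi$ and $P_\psi(v)\ge\alpha^*(\varphi)-5\epsilon$.*

*Proof.* Each of the three steps uses new observations.

*Step 1: truncation.* Enumerate the realizations and take $\lceil\epsilon^{-1}\ln(4/\delta)\rceil$ observations. Let $\mathcal X_0$ be the initial segment ending at the largest observed index. With probability at least $1-\delta/4$, we have $\mathbf P(\mathcal X_0)\ge1-\epsilon$. We work on this event.

For the analysis, let $u^*$ maximize $P_\varphi$ and put $R:=S(u^*,\varphi)\cap\mathcal X_0$. Then $\mathbf P(R)\ge\alpha^*(\varphi)-\epsilon$.

*Step 2: candidates.* Put $J:=\lfloor\log_2(1/\epsilon)\rfloor$. For $j=0,\dots,J$, put $\gamma_j:=2^{-j}$ and $\delta_j:=2^{-j-3}\delta$. Thus $\epsilon\le\gamma_J<2\epsilon$. Apply Lemma 3 with $\gamma=\gamma_j$ independently $\lceil4\ln(1/\delta_j)\rceil$ times, and let $\mathcal L_j$ be the union of the resulting sets.

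With probability at least $1-\delta/4$, every $\mathcal L_j$ contains a candidate of level at most $\varphi$ whose success set $S_j$ satisfies $\mathbf P(R\setminus S_j)\le2\gamma_j$. Since $\mathbf P(S_j)\le\alpha^*(\varphi)$, we also have
$$\mathbf P(S_j\setminus R)=\mathbf P(S_j)-\mathbf P(R)+\mathbf P(R\setminus S_j)\le3\gamma_j.$$
With $S_{-1}:=\emptyset$, it follows that
$$\mathbf P(S_j\triangle S_{j-1})\le15\gamma_j\quad(0\le j\le J),\qquad \mathbf P(S_J)\ge\alpha^*(\varphi)-5\epsilon.\tag{6}$$

*Step 3: estimation.* A *link of rank $j$* is a pair $(S',S)$ of success sets from $\mathcal L_{j-1}$ and $\mathcal L_j$, where $S'=\emptyset$ for $j=0$. By the size bound in Lemma 3, the number $L_j$ of such links satisfies
$$\ln(3L_j/\delta_j)\le\Lambda/\gamma_j,\qquad \Lambda:=K\big(n\ln(8n)+\ln(1/\delta)\big).$$
Put $\theta:=\epsilon/(J+1)$. Let $\hat{\mathbf P}$ be the empirical measure of $M:=\lceil122\Lambda/\theta^2\rceil$ observations. For a fixed link of rank $j$, write $q:=\mathbf P(S\triangle S')$. The Chernoff and Bernstein inequalities give three bounds.

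- If $q\le15\gamma_j$, then $\hat{\mathbf P}(S\triangle S')\le30\gamma_j$, except with probability at most $e^{-5M\gamma_j}$.
- If $q>60\gamma_j$, then $\hat{\mathbf P}(S\triangle S')>30\gamma_j$, except with probability at most $e^{-5M\gamma_j}$.
- If $q\le60\gamma_j$, then $|(\hat{\mathbf P}-\mathbf P)(S)-(\hat{\mathbf P}-\mathbf P)(S')|\le\theta$, except with probability at most $2e^{-M\theta^2/(122\gamma_j)}$.

Since $\gamma_j\ge\theta$, the failure probability for one link is at most $3e^{-\Lambda/\gamma_j}$. Hence these assertions hold for all links with probability at least $1-\delta/4$.

Consider chains with one candidate from each of $\mathcal L_0,\dots,\mathcal L_J$. Accept a chain if its link of rank $j$ satisfies $\hat{\mathbf P}(S\triangle S')\le30\gamma_j$ for every $j$. Let $\mathcal K$ consist of the last members of the accepted chains, and put $\hat p(v,\psi):=\hat{\mathbf P}(S(v,\psi))$.

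Every link of an accepted chain has $q\le60\gamma_j$. Summing the third bound over its $J+1$ links gives (a). The chain in (6) is accepted, which gives (b).

Step 2 uses at most $Kn\ln(8n)(J+\ln(1/\delta))/\epsilon$ observations. Adding Steps 1 and 3 gives the stated total. ∎

Let us denote
$$\bar N(d):=K(d+1)\ln(d+2)\,\frac{\ln^2(1/\epsilon)}{\epsilon^2}\,\ln\frac2{1-\beta}.$$

**Theorem 3.** *There is an absolute constant $K$ for which the following assertions hold.*

1. *If $\mathcal X$ is countable, then $N_P(\epsilon,\beta)\le\bar N(D_\varphi(\epsilon/7))$.*
2. *If $\mathcal X$ is countable, or if $\Phi$ is finite and continuous in $u$, then $N_Q(\epsilon,\beta)\le\bar N(D(\epsilon/7))$.*

*Proof.* We may assume that the dimension in question is finite. We apply Lemma 4 with accuracy $\epsilon':=\epsilon/7$ and $\delta:=1-\beta$. For countably many realizations the resulting methods are Borel, because there are countably many samples and each leads to a finite random choice. If no candidate qualifies below, the method returns a fixed strategy.

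**1.** Replace $\Phi$ by the indicator of $\{\Phi>\varphi\}$. This is a normal integrand, and its dimension $D$ equals the dimension $D_\varphi$ of $\Phi$. Among the candidates in $\mathcal K$ with $\psi\le0$, choose one with the largest $\hat p$. By (a) and (b) at level $0$, its success probability is at least $\alpha^*(\varphi)-7\epsilon'$.

**2.** Suppose first that $\mathcal X$ is countable. Among the candidates in $\mathcal K$ with $\hat p\ge\alpha-6\epsilon'$, choose $(\hat u,\psi)$ with the least $\psi$. By (a) and (b) at level $\varphi^*(\alpha)$, such a candidate exists and $\psi\le\varphi^*(\alpha)$. By (a), $P_\psi(\hat u)\ge\alpha-\epsilon$. Thus (3) holds even with $\eta=0$.

Now let $\Phi$ be finite and continuous in $u$. The space of continuous functions on $U$ is separable. Hence there are realizations $x_1,x_2,\dots$ such that the functions $\Phi(\cdot,x_i)$ are uniformly dense in $\{\Phi(\cdot,x)\mid x\in\mathcal X\}$. Round $x$ to the first $x_i$ with
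$$\max_{u\in U}|\Phi(u,x)-\Phi(u,x_i)|\le\eta/2.$$
The rounding map is Borel, and restricting the realizations does not increase $D$. Apply the preceding method to the rounded sample. Rounding changes every quantile of every strategy by at most $\eta/2$, so (3) follows. Theorem 3 is proved. ∎

Theorems 1 and 3 together give the criterion.

**Corollary 1.** *Let $\mathcal X$ be countable, or let $\Phi$ be finite and continuous in $u$. Then*
$$\tfrac12D(4\epsilon)\le N_Q(\epsilon,\beta)\le\bar N(D(\epsilon/7)).$$
*In particular, $N_Q(\epsilon,\beta)$ is finite for all $\epsilon,\beta$ if and only if $D(\epsilon)$ is finite for all $\epsilon$. For countable $\mathcal X$, the same holds for $N_P$ and $D_\varphi$.*

**Remark 1.** The upper bound involves neither $\eta$ nor a modulus of continuity. The power $\epsilon^{-2}$ cannot be lowered in general. Indeed, choosing the more likely side of a coin is a problem of conflict dimension $1$.

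**Corollary 2.** *Let $U$ be convex. Suppose that $A$ and $c$ do not depend on $u$, that $b$ is affine in $u$, and that $\Psi(\cdot,\cdot,x)$ is a finite convex function on $\mathbb R^r\times\mathbb R^s$. Let all sets $\mathcal Y^*(u,x)$ be nonempty and bounded. Then*
$$N_Q(\epsilon,\beta)\le\bar N\big(Kr(k+s+\ln(r/\epsilon))\big).$$

*Proof.* Fix $x$. The solution set of a solvable linear program is Lipschitz in the right-hand side with respect to the Hausdorff distance [20]. Hence $\Phi(\cdot,x)$ is continuous and the graph of $\mathcal Y^*(\cdot,x)$ is compact.

The dual feasible set does not depend on $u$. Through complementary slackness, each dual feasible vector specifies a subset of the $k+s$ primal inequalities that must be tight. Therefore the graph is a union of at most $2^{k+s}$ compact convex sets. Intersecting them with $\{\Psi\le\varphi\}$ and projecting onto $U$ gives the same representation for $C(x)$. It remains to apply assertion 4 of Theorem 2 and Theorem 3. ∎

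This covers the production model of [1, Example 2] with any finite convex resource cost.

The last step of our method is a sample approximation over the finite set $\mathcal K$. The sample approximation over all of $U$ can fail even when the dimension is finite, however ties are broken.

**Example 1.** For each $q\ge2$, take a separate set $\mathcal X_q$ of $q^4$ realizations, divided into $q$ equal classes. Introduce $q$ strategies, each serving all of $\mathcal X_q$ except one class. For every subset of $\mathcal X_q$ of size at most $q^2$, introduce a strategy serving exactly this subset. Let $U$ consist of all these strategies, arranged in a convergent sequence, and of its limit, which serves nothing.

Every conflict array of order at least $2$ contains one of the same order within a single $\mathcal X_q$. A random strategy of the first kind $\epsilon$-misses a given block with probability at most $1/(q\epsilon)$. Hence (C2) forces $q\le2/\epsilon$, and the dimension is finite by assertion 1 of Theorem 2.

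Now take $N=q^2$ observations from the uniform distribution on $\mathcal X_q$. All classes appear with probability at least $1-qe^{-q}$. In this event every maximizer of the sample probability is of the second kind. Its true success probability is at most $q^{-2}$, whereas the optimum is $1-1/q$.

## 5 Absence of a Finite Criterion for General Normal Integrands

The optimistic loss may be discontinuous when the follower's costs depend on $u$. We show that in this case no condition on finite subproblems is both necessary and sufficient.

Let $U=[0,1]$, $\varphi=0$, $\Psi(u,y,x)=y_1$, and
$$\mathcal Y^*(u,x)=\operatorname*{Arg\,min}\{y_1+(1+h(u,x))y_2\mid y_1+y_2\ge1,\ y\ge0\},\tag{7}$$
where $h\ge0$ is continuous. The costs, the right-hand side and the optimal value satisfy the positivity and boundedness conditions of [1, Corollary 1]. We have $\Phi(u,x)=0$ if $h(u,x)=0$, and $\Phi(u,x)=1$ otherwise.

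**Theorem 4.** *There are a compact set $\mathcal X\subset[0,1]$ and an infinitely differentiable function $h\ge0$ for which problem (7) has the following properties.*

1. *Every finite set of realizations can be represented by subtrees of a finite tree, so that compatibility means having a common vertex. In particular, $D(\epsilon)\le1$ for all $\epsilon\in(0,1)$.*
2. *For every sequence of methods $\hat u_N$, $N=1,2,\dots$, there is a distribution under which $\alpha^*(0)=1$ and, almost surely, $P_0(\hat u_N)=0$ for all $N$. Under this distribution, $\varphi^*(\alpha)=0$ and $\varphi_\alpha(\hat u_N)=1$ almost surely for all $\alpha\in(0,1]$.*

*Proof. Step 1: a compact group.* Let $F$ be the free group on $e_1,e_2,\dots$. We construct finite quotients $G_t$ of $F$ in which $e_j=1$ for $j>t$. The group $G_0$ is trivial.

Given $G_t$, let $\Gamma_t$ be the graph on $G_t$ that has, for each $g\in G_t$ and $j\ge1$, an edge $(g,j)$ with label $j$ from $g$ to $ge_j$. A word $f\in F$ defines a walk starting at $1$. Let
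$$\pi_t(f)\in\mathbb Z_2^{G_t\times\{1,\dots,t+1\}}$$
record, for each edge with label at most $t+1$, the parity of the number of its traversals in either direction. The group $G_t$ acts on the edges by left translation, and
$$\pi_t(ff')=\pi_t(f)+f_t\cdot\pi_t(f'),$$
where $f_t$ is the image of $f$ in $G_t$. Thus $f\mapsto(\pi_t(f),f_t)$ is a homomorphism into a finite semidirect product. Let $G_{t+1}$ be its image. This group projects onto $G_t$, and $e_j=1$ in it for $j>t+1$.

The construction has the following property.

(∗) *If two walks in $\Gamma_{t+1}$ have the same initial vertex and the same final vertex, then the images of these vertices are joined in $\Gamma_t$ by a walk whose edges belong to the projections of both walks.*

Indeed, the two words are equal in $G_{t+1}$. Hence the same edges with labels at most $t+1$ are traversed an odd number of times by both projected walks. Edges with larger labels are loops. If the projected endpoints differ, they are the only vertices of odd degree in the graph formed by these odd edges. They therefore lie in one component of this graph.

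Let $G$ be the inverse limit of the groups $G_t$. It is compact, metrizable and totally disconnected. For $T\subset\mathbb N$, let $H_T$ be the closed subgroup generated by $e_j$, $j\in T$. By a *coset* we mean a set $C=gH_T$. Its image $C^t$ in $G_t$ is a component of the subgraph of $\Gamma_t$ with labels in $T$. Since $C$ is closed, it consists of all points whose images lie in $C^t$ for every $t$.

*Step 2: the problem.* Let $\mathcal X$ be the set of pairs $(T,gH_T)$. A realization records the coset, but not the representative $g$. The set $\mathcal X$ is the inverse limit of the finite sets of pairs $(T\cap\{1,\dots,t\},(gH_T)^t)$. So it is also compact, metrizable and totally disconnected, and the relation
$$Z:=\{(u,(T,C))\in G\times\mathcal X\mid u\in C\}$$
is compact.

Every compact metrizable totally disconnected space embeds in the Cantor set. We may therefore regard $G$ and $\mathcal X$ as subsets of $[0,1]$. Every closed subset of the plane is the zero set of a nonnegative smooth function. Let $h$ be such a function for $Z$. Then the strategies serving $(T,C)$ are exactly the points of $C$.

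*Step 3: finite subproblems.* We first show that
$$H_T\cap H_{T'}=H_{T\cap T'}.\tag{8}$$
Let $g$ belong to the left-hand side. Its image in $G_{t+1}$ is reached from $1$ by a walk with labels in $T$ and by a walk with labels in $T'$. By (∗), its image in $G_t$ is reached by a walk with labels in $T\cap T'$. This holds for all $t$, so $g\in H_{T\cap T'}$. The opposite inclusion is clear. By (8), a nonempty intersection of two cosets is a coset.

Next, we claim that there are no cosets $C_1,\dots,C_\ell$, $\ell\ge3$, such that cyclically consecutive ones intersect and
$$C_1\cap C_2\cap C_\ell=\emptyset,\qquad C_1\cap C_i=\emptyset\quad(2<i<\ell).\tag{9}$$
Suppose that such cosets exist. By compactness, (9) also holds for their images in $G_t$ when $t$ is large.

Take $u\in C_1\cap C_2$ and $u'\in C_1\cap C_\ell$. Their images in $\Gamma_{t+1}$ are joined by a walk inside $C_1^{t+1}$. They are also joined by a concatenation of walks inside $C_2^{t+1},\dots,C_\ell^{t+1}$. By (∗), their images in $\Gamma_t$ are joined by a walk each edge of which has both ends in some $C_1^t\cap C_i^t$, $i\ge2$. Only $i=2$ and $i=\ell$ are possible, and these two intersections are disjoint. Such a walk cannot pass from the first of them to the second. This proves the claim.

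For $\ell=3$, the claim says that three pairwise intersecting cosets have a common point. By (8) and induction, the same holds for any finite number of pairwise intersecting cosets. For $\ell\ge4$, the claim says that the intersection graph has no induced cycle of length $\ell$.

A finite graph without induced cycles of length at least four is the intersection graph of a family of subtrees of a finite tree [21]. Pairwise intersecting subtrees have a common vertex. This gives the required representation. Since $\Phi$ takes only the values $0$ and $1$, we have $D=D_0$, and $D\le1$ by Theorem 2.

*Step 4: failure of every method.* Let $T$ contain each positive integer independently with probability $1/2$. For $g\in G$, let $\mathbf P_g$ be the distribution of $(T,gH_T)$. The strategy $g$ always succeeds, so $\alpha^*(0)=1$.

Let $T^1,\dots,T^N,T$ be independent random sets of this kind. Almost surely, the set
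$$I:=(T^1\cap\dots\cap T^N)\setminus T$$
is infinite. Fix such sets and fix the auxiliary random number $\xi$. Let $v(g)$ be the output of $\hat u_N$ on the sample $(T^\nu,gH_{T^\nu})$, $\nu=1,\dots,N$. For $j\in I$, replacing $g$ by $ge_j$ does not change this sample. Hence $v(ge_j)=v(g)$.

Consider the Borel sets
$$E:=\{g\mid v(g)\in gH_T\},\qquad E_j:=\{g\mid ge_j\in E\},\quad j\in I.$$
If $g\in E_j\cap E_{j'}$ with $j\ne j'$, then $v(g)\in ge_jH_T\cap ge_{j'}H_T$. This implies $e_j^{-1}e_{j'}\in H_T$. However, the parity of the number of occurrences of $e_j^{\pm1}$ in a word is determined by the image of the word in $G_j$. It therefore defines a continuous homomorphism $G\to\mathbb Z_2$. This homomorphism vanishes on $H_T$ and equals $1$ at $e_j^{-1}e_{j'}$, a contradiction.

Thus $E$ has infinitely many disjoint right translates, so its Haar measure is zero. Integrate over $T^1,\dots,T^N,T$ and $\xi$. By Fubini's theorem, for almost every $g$ the expectation of $P_0(\hat u_N)$ under $\mathbf P_g$ is zero. Any $g$ outside the union over $N$ of the exceptional sets gives assertion 2. Theorem 4 is proved. ∎

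A *finite subproblem* is a set of loss vectors
$$\{(\Phi(u,x^1),\dots,\Phi(u,x^q))\mid u\in U\},\qquad x^1,\dots,x^q\in\mathcal X.$$
The VC dimension, Helly numbers and the conflict dimension are all determined by the collection of these sets.

**Corollary 3.** *There are two bilevel problems that satisfy the conditions of [1, Corollary 1] and have the same collection of finite subproblems, such that for all admissible $\epsilon,\beta$:*

- *in the first problem, $N_P(\epsilon,\beta)=N_Q(\epsilon,\beta)=+\infty$;*
- *in the second problem, both sample sizes are at most $\bar N(1)$.*

*Proof.* The first problem is that of Theorem 4. Its finite subproblems are subsets of $\{0,1\}^q$, $q\in\mathbb N$, so there are countably many of them. For each one, choose realizations that produce it. Keep only the chosen realizations and relabel them by positive integers. The resulting problem has the same finite subproblems, a countable set of realizations and $D\le1$. Theorem 3 applies to it. ∎

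## 6 Conclusion

The conflict dimension decides whether a distribution-free sample size exists for both criteria when the set of realizations is countable. It also decides this for the quantile criterion, with an arbitrarily small loss tolerance, when the loss is continuous in the strategy. In these settings it determines the least sample size up to logarithms, a factor $\epsilon^{-2}$ and a rescaling of $\epsilon$. For general normal integrands, finite subproblems do not determine whether a measurable method with such a sample size exists, even for smooth bilevel data.

The bounds concern the number of observations only. The method enumerates subsamples and solves large finite games, and we make no claim about its running time. It remains open whether the logarithmic factors can be removed, and which additional parameter determines the exact dependence on $\epsilon$.
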